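\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\ZZ}{\mathbb Z}
\let\eps\epsilon
\DeclareMathOperator\fl{fl}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\esc{esc}
\DeclarePairedDelimiter\floor\lfloor\rfloor
\DeclarePairedDelimiter\ceil\lceil\rceil
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert
\DeclarePairedDelimiter\res\langle\rangle
\newcommand{\Eany}{\mathcal E_{\mathrm{any}}}
\newcommand{\Emax}{\mathcal E_{\max}}
\newcommand{\Eavg}{\mathcal E_{\mathrm{avg}}}
\newcommand{\Emed}{\mathcal E_{\mathrm{med}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{One, Two, or Three Mantissas: Matching Floating-Point\\ Dot Product Errors Input by Input in Fixed Point}
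\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-point emulation of matrix multiplication chooses its bit count so that its error \emph{bound} matches that of floating point. We ask how many bits make its error match the error that floating point \emph{actually commits} on the same input, up to a constant factor and a relative error of order $k2^{-M}$. Here $M$ is the mantissa length and $k\le 2^{M-4}$ is the length of the dot product. We assume round to nearest and an unbounded exponent range, and we use no probabilistic model of rounding errors. Beyond the exponent span capacity and $O(\log k)$ bits, the answer is $M$ bits against the worst evaluation tree, $2M$ bits against the worst or the average order of sequential fused multiply-adds, and $3M$ bits against the median order. Against one prescribed order, no bit count suffices. The upper bounds let the result underflow gradually at a level set by the size of the products. The lower bounds hold for any post-processing that sees only the fixed-point product and the exponents of the relevant norms. With the usual final rounding, even the worst tree requires $2M$ bits plus the capacity, a threshold that we locate to within six bits.
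\end{abstract}

\section{Introduction}\label{sec:intro}

On hardware with fast integer matrix units, a double-precision matrix product (GEMM) can be cheaper to emulate than to compute natively~\cite{ootomo,ozaki2}. Each row and column is rounded to a fixed-point vector of $\hat M$ bits, and the rounded vectors are multiplied in integer arithmetic. When that multiplication is exact, as in Ozaki-II, the \emph{width} $\hat M$ governs both the accuracy and the cost.

Current rules set the width to the mantissa length $M$, plus an \emph{exponent span capacity} (ESC), plus a small constant~\cite{schwarz,fmm,bcg}. Brower, Caday, and Gunnels~\cite{bcg} justify such rules in two ways. They prove that the emulated dot product obeys the classical floating-point error bound. They also let the accumulation order vary, computing the variance of a floating-point dot product in the worst order and on average over orders, under a model of independent rounding errors. Neither comparison involves the errors made on a given input, and those can be very different. In IEEE double precision, take
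\begin{equation}\label{e:intro}
x=\bigl(1,\ -1,\ 2^{-52}\fl(2/3)\bigr),\qquad y=\bigl(1,\ 1,\ 3/2\bigr).
\end{equation}
The exact dot product is $2^{-52}(1-2^{-54})$. Every floating-point evaluation, in any order and with or without fused multiply-add (FMA), returns the correctly rounded value $2^{-52}$. The exponent-sum rule of~\cite{bcg} asks for 54 bits and returns $\frac34\cdot2^{-52}$. The 1-norm rule asks for 55 bits and returns $\frac98\cdot 2^{-52}$. Both answers are within the classical bound, yet a program that was accurate under every floating-point evaluation has lost all but two or three bits.

In this paper we ask what width rules this out. It is not evident that any width does, because floating point can recover a term of any size once the larger terms have cancelled. We show that it cannot do so in most orders. On every input, the errors of floating point are bounded below, up to a small relative error, in terms of the distance from the exact result to a fixed grid (Section~\ref{sec:fp}). The grid lies one, two, or three mantissas below the largest products, depending on how the errors of the different evaluations are aggregated. A fixed-point method that resolves this grid, and rounds its result to it, therefore matches floating point on every input (Section~\ref{sec:matching}). Explicit inputs show that each of the resulting widths is sharp to within $O(\log k)$ bits (Section~\ref{sec:adv}). The cheapest of the guarantees costs $\log_2k+O(1)$ bits more than the 1-norm rule, together with a change to the final rounding.

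\section{Actual Floating-Point Error}\label{sec:fp}

This section concerns floating point alone. Its four propositions are lower bounds on rounding error that hold for every input. Their proofs are deferred to Section~\ref{sec:proofs}.

\subsection{Definitions}

\paragraph{Floating-Point Numbers}
Let $F$ be the set of binary floating-point numbers with $M$ mantissa bits and unbounded exponent, including zero, and let $\eps=2^{-M}$. The map $\fl$ rounds to nearest, with any fixed rule for ties. We use two standard facts:
\begin{gather}
\abs{\fl(a)-a}\le\eps\min(\abs a,\abs{\fl(a)}),\label{e:round}\\
\fl(s+t)=s\qquad\text{if }s\in F\text{ and }\abs t<\eps\abs s/2.\label{e:absorb}
\end{gather}
In case~\eqref{e:absorb} we say that $t$ is \emph{absorbed}. For a power of two $g$, put
\[
F_g=F\cap g\ZZ .
\]
This is the format $F$ with gradual underflow, its smallest positive number being $g$. It contains every element of $F$ of magnitude at least $2^{M-1}g$.

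\paragraph{Inputs}
As in~\cite{bcg}, the inputs are $x,y\in F^k$, the \emph{terms} are $w_l=x_ly_l$, and $z=\sum_lw_l$. We assume throughout that $w\ne0$ and
\[
k\eps\le 1/16 .
\]
Write $L=\ceil{\log_2k}$, $e_x=\floor{\log_2\norm x_\infty}$, $e_y=\floor{\log_2\norm y_\infty}$, and
\[
W_p=2^{\floor{\log_2\norm w_p}},\qquad E_p=e_x+e_y-\log_2W_p .
\]
The integer $E_p$ is within two bits of the $p$-exponent span capacity $\esc_p=\log_2(\norm x_\infty\norm y_\infty/\norm w_p)$ of~\cite{bcg}.

\paragraph{Evaluations and Orders}
An \emph{evaluation} of $z$ is a binary tree whose leaves are the terms. Each internal node rounds the sum of its children, and each leaf is either rounded or passed exactly into an FMA. An \emph{order} $\pi\in S_k$ is the sequential evaluation
\[
s_0=0,\qquad s_i=\fl(s_{i-1}+w_{\pi(i)}),\qquad d_\pi=s_k .
\]
Probabilities and expectations refer only to a uniformly random order. For a given input we define four \emph{benchmarks}:
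\begin{itemize}
\item $\Eany$, the largest error of any evaluation;
\item $\Emax=\max_\pi\abs{d_\pi-z}$, the error of the worst order;
\item $\Eavg=\mathbb E\abs{d_\pi-z}$, the mean error over orders;
\item $\Emed$, the least $\rho$ such that more than half of the orders have $\abs{d_\pi-z}\le\rho$.
\end{itemize}
Both $\Eavg$ and $\Emed$ are at most $\Emax\le\Eany$. The root-mean-square error over orders lies between $\Eavg$ and $\Emax$, so our results for $\Eavg$ apply to it as well.

\subsection{Worst-Case Lower Bounds}

The first bound uses a single evaluation, with one accumulator for each sign.

\begin{proposition}\label{p:any}
With $g=\eps W_1/4$, we have $\dist(z,F_g)\le\Eany$.
\end{proposition}

A single accumulator fed by FMAs can retain more information. It cannot, however, hide the terms that it is able to absorb, even when they cancel one another.

\begin{proposition}\label{p:max}
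Let $T$ be the sum of $\abs{w_l}$ over the terms with $\abs{w_l}<\eps W_1/8$. Then
\[
T\le(2+k\eps)\,\Emax+k\eps\abs z .
\]
\end{proposition}

\subsection{Average-Case Lower Bounds}

For the mean and the median, one bad order is not enough, and we need to control the whole distribution of $d_\pi$.

\begin{proposition}\label{p:avg}
With $g=\eps^2W_\infty/4^{L+1}$, we have $\dist(z,F_g)\le9\,(\Eavg+k\eps\abs z)$.
\end{proposition}

\begin{proposition}\label{p:med}
With $g=\eps^3W_\infty/2$, we have $\dist(z,F_g)\le5\,\Emed+4k\eps\abs z$.
\end{proposition}

The three mantissas in the last grid arise as follows. Terms more than one mantissa below the largest can be absorbed, and they cannot be relied on to reach the result. The smallest term that escapes absorption is a product, and it carries two more mantissas. The mean needs one mantissa fewer because it also charges for the rare orders that the median ignores.

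\section{Matching Floating Point on Every Input}\label{sec:matching}

\subsection{The Criterion}

At width $\hat M\ge1$, each $x_l$ is rounded to a nearest multiple $\hat x_l$ of $2^{e_x+1-\hat M}$, and likewise for $y$. The \emph{fixed-point product} $\hat z=\hat x\cdot\hat y$ is computed exactly. A \emph{finishing step} then returns a number $\tilde z$, which may be any function of $\hat z$, $k$, $\hat M$, $e_x$, $e_y$, $W_1$, $W_2$, and $W_\infty$. The usual finishing step is $\tilde z=\fl(\hat z)$.

Criterion~1 of~\cite{bcg} is the classical bound $\abs{\tilde z-z}\le k\eps\norm w_1$. It allows the loss of as many digits as cancellation could cost. We allow only the digits that it does cost.

\medskip
\noindent\textbf{Criterion 2} (with benchmark $\mathcal E$ and constant $C$).
\[
\abs{\tilde z-z}\le C\,\bigl(\mathcal E+k\eps\abs z\bigr).
\]
The second summand is the classical bound for a dot product with no cancellation. Thus, whenever floating point has relative error $\eta\ge k\eps$, the emulation has relative error at most $2C\eta$. Every evaluation obeys the classical bound~\cite{jr}, so Criterion~2 implies Criterion~1 up to the factor $2C$. The constant $C=1/(k\eps)$ is worthless, since it is attained by always returning zero.

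\subsection{Sufficient Widths}

\begin{theorem}\label{t:upper}
The following hold for every input.
\begin{enumerate}
\item[(a)] Let $c\ge0$ and $\hat M\ge M+E_1+L+6+c$, and round $\hat z$ to nearest in $F_g$ with $g=\eps W_1/4$. Then
\[
\abs{\tilde z-z}\le(1+2^{1-c})\,\Eany .
\]
\item[(b)] Let $\hat M\ge2M+E_1+4$ and $\tilde z=\fl(\hat z)$. Then Criterion~2 holds for $\Emax$ with $C=7$.
\item[(c)] Let $\hat M\ge2M+E_\infty+3L+6$, and round $\hat z$ to nearest in $F_g$ with $g=\eps^2W_\infty/4^{L+1}$. Then Criterion~2 holds for $\Eavg$ with $C=27$.
\item[(d)] Let $\hat M\ge3M+E_\infty+L+5$, and round $\hat z$ to nearest in $F_g$ with $g=\eps^3W_\infty/2$. Then Criterion~2 holds for $\Emed$ with $C=15$.
\end{enumerate}
\end{theorem}

Part (a) has no additive term. Up to a constant, its width is the one that~\cite{bcg} derives for a different purpose, namely reaching the error floor set by input rounding. In parts (c) and (d), the additive term is needed only when $\abs z<2^{M-1}g$. For larger $\abs z$, the proof shows that $\abs{\tilde z-z}$ is at most three times the error of the correctly rounded result.

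The proofs use only that $W_p$ is a power of two no larger than $\norm w_p$. An underestimate, such as one obtained from the low-precision GEMM of~\cite{bcg}, may therefore replace $W_p$ in both $g$ and $E_p$. For a matrix product, we take the largest width over the entries and round each entry with its own $g$.

\subsection{Necessary Widths}

We state the lower bounds for widths $\hat M\ge M+E_1+2$. On the inputs used to prove them, no rule of~\cite{bcg} asks for less.

\begin{theorem}\label{t:lower}
Fix integers $E\ge0$ and $\hat M\ge M+E+2$. Suppose that a finishing step meets Criterion~2 at width $\hat M$, with constant $C$, on all inputs of length $k$ that have $E_1=E$ and $E_\infty=E+1$.
\begin{enumerate}
\item[(a)] If the benchmark is $\Eany$, $k\ge6$, $16k^2\eps\le1$, and $\hat M\le M+E+L-3$, then $C\ge1/(3k^2\eps)$.
\item[(b)] If the benchmark is $\Emax$ or $\Eavg$, $k\ge3$, and $\hat M\le2M+E-t-2$ for an integer $1\le t\le M-5$, then $C\ge1/(6\cdot2^{-t}+3k\eps)$.
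\item[(c)] If the benchmark is $\Emed$, $k\ge11$, and $\hat M\le3M+E-7$, then $C\ge1/(3k\eps)$.
\item[(d)] If $k\ge3$ and the benchmark is the error of one prescribed order, or the least error bound met by a third of the orders, then $C\ge1/(k\eps)$ at every width.
\end{enumerate}
\end{theorem}

The rounding into $F_g$ in Theorem~\ref{t:upper} discards digits of $\hat z$, so it may look harmful. In fact the usual rounding cannot replace it in any of the three parts that use it.

\begin{theorem}\label{t:usual}
Let $\tilde z=\fl(\hat z)$.
\begin{enumerate}
\item[(a)] For $k\ge3$, $E\ge0$, and $M+E+2\le\hat M\le2M+E-2$, there is an input with $E_1=E$ on which
\[
\abs{\tilde z-z}\ge\frac{2^M}3\,\bigl(\Eany+k\eps\abs z\bigr)>0 .
\]
\item[(b)] For even $k\ge6$ and every $\hat M\ge M+3$, there is an input with $E_\infty=0$ and $z=\Emed=0$ on which $\tilde z\ne0$ and $\abs{\tilde z}\ge k\,\Eavg/6$.
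\end{enumerate}
\end{theorem}

Theorems~\ref{t:upper}(b) and~\ref{t:usual}(a) give a sharp threshold for the usual rounding. Between the widths $2M+E_1-2$ and $2M+E_1+4$, the best constant against $\Eany$ or $\Emax$ falls from at least $2^M/3$ to at most $7$.

\subsection{Width Summary}

Table~\ref{tab:summary} sets the two directions side by side. For double precision and $k=1024$, the four sufficient widths are $69+E_1$, $110+E_1$, $142+E_\infty$, and $174+E_\infty$. Only the first fits under the nominal 100-bit cap reported in~\cite{bcg}.

\begin{table}[htb]
\centering\small\renewcommand{\arraystretch}{1.2}
\caption{Widths for Criterion 2. The last two columns hold for every finishing step, on inputs with $E_1=E$ and $E_\infty=E+1$, under the conditions of Theorem~\ref{t:lower}.}\label{tab:summary}
\medskip
\begin{tabular}{@{}lllll@{}}\toprule
Benchmark & Sufficient width & $C$ & Smaller width & Forces $C$ at least\\\midrule
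Worst evaluation & $M+E_1+L+6$ & 3 & $M+E+L-3$ & $1/(3k^2\eps)$\\
Worst order & $2M+E_1+4$ & 7 & $2M+E-t-2$ & $1/(6\cdot2^{-t}+3k\eps)$\\
Mean over orders & $2M+E_\infty+3L+6$ & 27 & $2M+E-t-2$ & $1/(6\cdot2^{-t}+3k\eps)$\\
Median order & $3M+E_\infty+L+5$ & 15 & $3M+E-7$ & $1/(3k\eps)$\\
Prescribed order & none & & any & $1/(k\eps)$\\\bottomrule
\end{tabular}
\end{table}

\section{Adversarial Inputs}\label{sec:adv}

This section proves Theorems~\ref{t:lower} and~\ref{t:usual}. Call two inputs \emph{twins} at a given width if they present the same arguments to the finishing step. If twins have exact values $z_A,z_B$ and benchmarks $\mathcal E_A,\mathcal E_B$, then Criterion~2 forces
\begin{equation}\label{e:twins}
\abs{z_A-z_B}\le C\,\bigl(\mathcal E_A+\mathcal E_B+k\eps\abs{z_A}+k\eps\abs{z_B}\bigr).
\end{equation}
Short inputs are padded with zeros, which do not change the accumulator in any order.

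Except in the last construction, the inputs below have $e_x=0$, $W_1=2$, and $W_2=W_\infty=1$. Their entries $x_1$ and $y_2$ lie in the top binades of $x$ and $y$. At the widths considered, $x_1$ and all of $y$ convert exactly. Now replace $(x_1,y_1)$ by $(2^hx_1,2^{-h}y_1)$ and $\hat M$ by $\hat M+h$, for an integer $h\ge0$. This preserves $w$, the grid for $x$, and $\hat z$, and it adds $h$ to every $E_p$. It therefore suffices to treat one value of $E_1$. The grid for $x$ then has step $2^{1-\hat M}$, so any deviation smaller than $2^{-\hat M}$ from a grid point is rounded away.

\paragraph{The false zero (Theorem~\ref{t:lower}(a)).}
Choose $r$ with $n=2^r\le k-2<2^{r+1}$, so that $r\ge L-2$. Here $E_1=-1$, and it suffices to treat $M\le\hat M\le M+r-2$. Put
\[
a=2\eps,\qquad \alpha=1/n,\qquad m=\ceil{M/r},\qquad \xi=1+\alpha+\dots+\alpha^{m-1}\in F .
\]
Input $A$ consists of the pairs $(x_l,y_l)=(1,1)$ and $(-1-(n-1)a,\,1)$, followed by $n$ copies of $(a\xi,\,1-\alpha)$. Each copy has product $a(1-\alpha^m)$, and $\alpha^m\le\eps$. Hence $\frac{15}{16}a\le z\le a$. Since $a\xi-a<2a\alpha\le2^{-\hat M}$, the entry $a\xi$ converts to $a$, and $\hat z=a-na\alpha=0$. So $A$ is a twin of $x=(1,-1)$, $y=(1,1)$, for which $z=\Eany=0$.

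Consider any evaluation of $A$. The \emph{nominal value} of a node is the sum of its leaves with each copy replaced by $a$, and it belongs to $F$. A node that contains neither of the first two terms adds nonnegative numbers. It is therefore within $2k\eps\cdot na\le4k^2\eps^2\le\eps/4$ of its nominal value. A node that contains exactly one of the first two terms has a nominal value of magnitude above $1/2$. By~\eqref{e:absorb} and induction, it equals its nominal value. So does the node at which the two terms meet.

Treat that node as a leaf. What remains is a sum of numbers of total magnitude at most $2ka$, whose exact value is within $k\eps a$ of $z$. Each of these numbers is rounded at most $k$ times. Hence
\[
\Eany+k\eps\abs z\le\bigl(\tfrac{32}{15}k^2+2k\bigr)\eps a\le\tfrac52k^2\eps a,
\]
and~\eqref{e:twins} gives $C\ge1/(3k^2\eps)$.

\paragraph{The near tie (Theorem~\ref{t:lower}(b)).}
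Here $E_1=-2$ and $M\le\hat M\le2M-t-4$. Let $\delta=2^{-t}$, let $p$ be $2^{t+2}\eps$ or $2^{t+3}\eps$, and let $b=p(1+\delta)\le3/8$. Take
\[
x=(1+b/2,\ -(1-b/2),\ x_3),\qquad y=(1-2\eps,\ 1-2\eps,\ y_3),\qquad x_3y_3=-b(1-\eps).
\]
Put $a_\pm=1\pm b/2-2\eps$. These numbers lie in $F$ and exceed $3/4$, and
\[
w=(a_+-\eps b,\ -a_--\eps b,\ -b+\eps b),\qquad a_+-a_-=b,\qquad z=-\eps b .
\]
By~\eqref{e:absorb}, $\pm a_+$ and $\pm a_-$ absorb anything of magnitude at most $\eps b$. The elements of $F$ near $b$ are $2\eps p$ apart, so $\fl(b-\eps b)=b-2\eps p$.

If $w_1$ or $w_2$ comes last, the accumulator before it is $-a_+$ or $a_-$ respectively, and the result is exactly $z$. If $w_3$ comes last, the accumulator before it is $b-2\eps p$, and the result is $-\eps p(1-\delta)$. Therefore $\Emax=2\eps p\delta$.

Input $A$ uses the smaller $p$, with $x_3=-2p(1-\eps)$ and $y_3=(1+\delta)/2$. Since $2p\eps<2^{-\hat M}$, its entry $x_3$ converts to $-2p$. Writing $b_A$ for its value of $b$, we get $\hat z=-2\eps b_A$. Input $B$ uses the larger $p$, so that $b=2b_A$, with $x_3=-b$ and $y_3=1-\eps$. It converts exactly, and again $\hat z=-2\eps b_A$. The two inputs are twins, with $\Emax$ equal to $8\eps^2$ and $16\eps^2$. By~\eqref{e:twins},
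\[
\eps b_A\le C\,(24\eps^2+3k\eps^2b_A).
\]
The claim follows from $b_A>2^{t+2}\eps$.

\paragraph{The last residual (Theorems~\ref{t:lower}(c) and~\ref{t:usual}(a)).}
Here $E_1=-1$. For $n\ge1$ and a power of two $a\ge2\eps$, take the pairs
\[
(1,1),\qquad(-1-na,\,1),\qquad n\text{ copies of }\bigl(a(1+2\eps),\,1-2\eps\bigr),\qquad\bigl(4(n-1)\eps^2a,\,1\bigr).
\]
Each copy has product $a-4\eps^2a$, so $z=-4\eps^2a$.

For Theorem~\ref{t:lower}(c) we have $M\ge8$ and $M\le\hat M\le3M-8$. The two inputs are $(n,a)=(8,a_0)$ and $(4,2a_0)$, where $a_0\le8\eps$ is chosen below. Fix an order, and form nominal partial sums by counting each copy as $a$ and the final pair as $0$. These sums are multiples of $a$ and lie in $F$. They vanish only when none or all of the first $n+2$ terms have been added. The deviation introduced at any step is at most $4n\eps^2a<\eps a/2$. By~\eqref{e:absorb} and induction, the accumulator equals the nominal sum whenever that sum is nonzero.

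If the last nonzero term is a copy, the accumulator before it is thus $-a$, and the result is exactly $z$. This happens in a fraction $n/(n+3)>1/2$ of the orders, so $\Emed=0$ for both inputs.

In fixed point, the entry $4(n-1)\eps^2a<2^{8-3M}$ converts to zero. If $\hat M\le2M-4$, choose $a_0=2\eps$. Then $a(1+2\eps)$ converts to $a$, and $\hat z=-2\eps na$. If $\hat M\ge2M-3$, choose $a_0=8\eps$. Then $a(1+2\eps)$ converts exactly, and $\hat z=-4\eps^2na$. In either case the inputs are twins, because they share the value of $na$. One exact value is twice the other, so~\eqref{e:twins} gives $C\ge1/(3k\eps)$.

For Theorem~\ref{t:usual}(a), take $n=1$, $a=2\eps$, and $M\le\hat M\le2M-3$, and drop the final pair, whose product is zero. Then $z=-8\eps^3$. An evaluation returns $z$ if it fuses the third term into the sum of the first two, and it returns $0$ otherwise. So $\Eany\le8\eps^3$. The entry $a(1+2\eps)$ converts to $a$, so $\fl(\hat z)=-4\eps^2$. The ratio in question is at least $(1-2\eps)/(2\eps(1+k\eps))\ge1/(3\eps)$.

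\paragraph{The late term (Theorem~\ref{t:lower}(d)).}
Take $x=(1,-1,u)$ and $y=(1,1,1)$, where $u<2^{-\hat M}$ is a power of two. Any order that adds $u$ after the other two terms is exact. Such orders form a third of all orders, and after relabeling they include any prescribed order. The input is a twin of the one with $u=0$, so~\eqref{e:twins} gives $C\ge1/(k\eps)$.

\paragraph{The unequal pair (Theorem~\ref{t:usual}(b)).}
Let $\sigma=2^{1-\hat M}$. Take $k/2-1$ copies of each of $(1,1)$ and $(-1,1)$, together with $(\frac34\sigma,1)$ and $(\sigma,-\frac34)$. Then $z=0$ and $\hat z=\sigma/4$. In any order, the accumulator equals the integer part of the partial sum whenever that integer is nonzero. Otherwise it lies in $\{0,\pm\frac34\sigma\}$. The result is thus $0$ if the last term is $\pm1$, and it is at most $\frac34\sigma$ in magnitude in the remaining fraction $2/k$ of the orders. Hence $\Emed=0$ and $\Eavg\le3\sigma/(2k)$.

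\section{Proofs}\label{sec:proofs}

We now prove the propositions of Section~\ref{sec:fp} and Theorem~\ref{t:upper}.

\subsection{Worst-Case Lower Bounds}

\begin{lemma}\label{l:grid}
Let $P$ be a power of two, $s\in F$, and $\abs t\ge P$. If $t\in F$, then $\fl(s+t)\in F_{\eps P}$. If $t$ is a product of two elements of $F$, then $\fl(s+t)\in F_{2\eps^2P}$.
\end{lemma}

\begin{proof}
Let $g$ be $\eps P$ in the first case and $2\eps^2P$ in the second. The number $t$ has at most $M$, respectively $2M$, significant bits, so $t\in g\ZZ$. Also $\abs t\ge2^Mg$.

If $\abs s<2^{M-1}g$, then $\abs{\fl(s+t)}\ge2^{M-1}g$, so the result is in $F_g$. Otherwise $s\in g\ZZ$, and hence $s+t\in g\ZZ$. A multiple of $g$ either belongs to $F$ or exceeds $2^Mg$ in magnitude. In both cases it rounds into $F_g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:any}]
Accumulate the positive terms and the remaining terms separately, and add the two sums. One of them has magnitude at least $(1-\eps)^k\norm w_1/2\ge W_1/4$. By Lemma~\ref{l:grid}, the result lies in $F_g$.
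\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:max}]
In this proof, call a term small if $\abs{w_l}<\eps W_1/8$. The small terms have total magnitude at most $W_1/128$. So for one of the two signs, the terms of that sign that are not small have total magnitude at least $\frac{127}{256}W_1$. Accumulating them first gives a value of magnitude at least $W_1/4$, which absorbs every small term.

Continue in two ways. In the order $\pi_+$, we next add the nonpositive small terms, then the remaining terms that are not small, and finally the positive small terms. The order $\pi_-$ exchanges the two groups of small terms. The first group is absorbed in both orders, so both reach the same value $s$ just before their final group.

From $s$, the accumulator moves monotonically up to $d_{\pi_+}$ or down to $d_{\pi_-}$. All these values lie within $\Emax$ of $z$. By~\eqref{e:round}, each of the at most $k$ steps in the two final groups errs by at most $\eps(\abs z+\Emax)$. Therefore
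\[
2\,\Emax\ge d_{\pi_+}-d_{\pi_-}\ge T-k\eps(\abs z+\Emax).\qedhere
\]
\end{proof}

\subsection{The Tail of a Random Order}

For the average-case bounds, write $W=W_\infty$ and $\tau=\eps W/4$. Call a term \emph{large} if $\abs{w_l}\ge\tau$ and \emph{small} otherwise. An accumulator of magnitude at least $W/2$ absorbs every small term.

For an order $\pi$, let $J$ be the position of the last large term. We call the terms after position $J$ the \emph{tail}. Define
\[
X_j=\sum_{i>j}w_{\pi(i)},\qquad X^*=\max_{J\le j\le k}\abs{X_j},\qquad \kappa=\frac{k\eps}{1-k\eps}\le\frac{16}{15}k\eps\le\frac1{15}.
\]
We first bound the rounding errors near the end of an order in terms of its result.

\begin{lemma}\label{l:back}
For $0\le j<k$, let $\mu=\max_{i>j}\abs{s_i}$ and $Y=\max_{i>j}\abs{X_i}$. Then
\[
\abs{d_\pi-s_j-X_j}\le k\eps\mu\le\kappa\,(\abs{d_\pi}+Y).
\]
\end{lemma}

\begin{proof}
For $i\ge j$, the quantity $d_\pi-s_i-X_i$ is the sum of the rounding errors made after step $i$. By~\eqref{e:round}, its magnitude is at most $k\eps\mu$. Taking $i=j$ gives the first inequality. Taking $i>j$ gives $\mu\le\abs{d_\pi}+Y+k\eps\mu$, and hence the second.
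\end{proof}

The next lemma is the main step. If an accurate order owes its accuracy to its tail, we can move part of the tail to a place where it is absorbed. This produces an inaccurate order, and it can be done injectively.

\begin{lemma}\label{l:tail}
Let $\rho\ge0$ and $\lambda=3\rho+2k\eps\abs z$. Then
\[
\Pr\bigl[\,\abs{d_\pi-z}\le\rho\text{ and }X^*>\lambda\,\bigr]\le\Pr\bigl[\,\abs{d_\pi-z}>\rho\,\bigr].
\]
\end{lemma}

\begin{proof}
The bounds on $\kappa$ give
\begin{equation}\label{e:lambda}
\kappa\,(\abs z+\rho+\lambda)\le\tfrac4{15}\rho+\tfrac{18}{15}k\eps\abs z\le\lambda-2\rho .
\end{equation}
Let $\pi$ belong to the event on the left, and let $j$ be the largest index with $\abs{X_j}>\lambda$. Then $J\le j<k$, and $\abs{X_i}\le\lambda$ for $i>j$. Lemma~\ref{l:back} and~\eqref{e:lambda} give
\[
\abs{d_\pi-s_j}\ge\abs{X_j}-(\lambda-2\rho)>2\rho .
\]
Consequently $\abs{s_j-z}>\rho$.

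Let $h$ be the first index with $\abs{s_h}\ge W/2$. The accumulator has at least this magnitude either just before or just after a largest term is added, so $h$ exists and $h\le J\le j$. Move the last $k-j$ terms, in reverse, to just after position $h$:
\[
\pi'=\bigl(\pi(1),\dots,\pi(h),\quad\pi(k),\pi(k-1),\dots,\pi(j+1),\quad\pi(h+1),\dots,\pi(j)\bigr).
\]
The moved terms are small, so $s_h$ absorbs them one after another. Thus $d_{\pi'}=s_j$, and $\pi'$ belongs to the event on the right.

It remains to recover $\pi$ from $\pi'$. The index $h$ is the first at which the accumulator of $\pi'$ reaches magnitude $W/2$. The exact partial sums of the moved block are $X_{k-1},X_{k-2},\dots,X_j$. So the block is the shortest run of terms, starting after position $h$, whose exact sum exceeds $\lambda$ in magnitude. The map $\pi\mapsto\pi'$ is therefore injective.
\end{proof}

\subsection{Average-Case Lower Bounds}

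\begin{proof}[Proof of Proposition~\ref{p:med}]
Apply Lemma~\ref{l:tail} with $\rho=\Emed$. Its right side is less than $1/2$, while more than half of the orders have error at most $\rho$. Hence some order has both $\abs{d_\pi-z}\le\rho$ and $X^*\le\lambda$.

For this order, Lemma~\ref{l:grid} with $P=\tau$ gives $s_J\in F_g$, since $2\eps^2\tau=g$. If $J=k$ we are done. Otherwise, Lemma~\ref{l:back} and~\eqref{e:lambda} give
\[
\abs{s_J-z}\le\rho+\abs{X_J}+(\lambda-2\rho)\le2\lambda-\rho=5\rho+4k\eps\abs z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:avg}]
Let $\Delta=\Eavg+k\eps\abs z$, and let $n\ge1$ be the number of large terms. Put $G=\eps\tau=4^Lg$ and $\res a=\dist(a,G\ZZ)$. The function $\res\cdot$ is even and subadditive. The idea is that, modulo $G$, each of $n$ exchangeable pieces of the sum must be close to the whole sum.

\emph{The tail is light.} By Lemma~\ref{l:tail}, for every $\rho\ge0$,
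\[
\Pr\bigl[X^*>3\rho+2k\eps\abs z\bigr]\le2\Pr\bigl[\abs{d_\pi-z}>\rho\bigr].
\]
Integrating over $\rho$ gives
\begin{equation}\label{e:tailmean}
\mathbb EX^*\le6\,\Eavg+2k\eps\abs z\le6\Delta .
\end{equation}

\emph{The last block determines $z$ modulo $G$.} Let $B=X_{J-1}$ be the sum of the last large term and the tail. Apply Lemma~\ref{l:back} with $j=J-1$, so that $Y=X^*$. We claim that $\res{d_\pi-B}\le k\eps\mu$.

If $\abs{s_{J-1}}\ge\tau/2=2^{M-1}G$, then $s_{J-1}\in G\ZZ$, and the claim follows from the lemma. Otherwise $\mu\ge\abs{s_J}\ge\tau/2$, so $\res{d_\pi-B}\le G/2\le\eps\mu$. This proves the claim, and hence
\[
\res{z-B}\le\abs{d_\pi-z}+\kappa\,\bigl(\abs z+\abs{d_\pi-z}+X^*\bigr).
\]
Taking expectations and using~\eqref{e:tailmean},
\begin{equation}\label{e:block}
\mathbb E\res{z-B}\le\tfrac{16}{15}\Delta+\tfrac6{15}\Delta\le\tfrac32\Delta .
\end{equation}

\emph{The blocks are exchangeable.} Cut the order just before each large term. This gives a head of small terms, with exact sum $H$, followed by $n$ blocks with exact sums $B_1,\dots,B_n$, where $B_n=B$. Exchanging two blocks is a bijection on orders, so every $B_i$ has the same distribution as $B$. Reversing the order shows that $H$ has the same distribution as $X_J$. Since $z=H+\sum_iB_i$, we have
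\[
(n-1)z=\sum_{i=1}^n(z-B_i)-H .
\]
The left side does not depend on the order. By~\eqref{e:tailmean} and~\eqref{e:block}, for $n\ge2$,
\begin{equation}\label{e:multiple}
\res{(n-1)z}\le\bigl(\tfrac32n+6\bigr)\Delta\le9(n-1)\Delta .
\end{equation}

\emph{Removing the factor $n-1$.} We show that $\dist(z,g\ZZ)\le9\Delta$. Note that $\dist(z,g\ZZ)\le\res z$. There are three cases.
\begin{itemize}
\item If $n=1$, then $\abs z\ge W-k\tau\ge W/2$. Hence $\res z\le G/2\le\eps\abs z\le\Delta$.
\item If $n\ge2$ and $\res z\le G/(2k)$, then $\res{(n-1)z}=(n-1)\res z$. So~\eqref{e:multiple} gives $\res z\le9\Delta$.
\item Suppose that $\res z>G/(2k)$. A fixed largest term comes last with probability $1/k$, and then $d_\pi\in2\eps^2W\ZZ\subset G\ZZ$ by Lemma~\ref{l:grid}. Hence
\[
\Eavg\ge\frac{\res z}k>\frac G{2k^2}\ge\frac g2\ge\dist(z,g\ZZ).
\]
\end{itemize}
Finally, if $\abs z\le2^Mg$, a nearest multiple of $g$ lies in $F_g$. If $\abs z>2^Mg$, then $\fl(z)\in F_g$, and $\dist(z,F_g)\le\eps\abs z\le\Delta$.
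\end{proof}

\subsection{Sufficient Widths}

\begin{lemma}\label{l:snap}
Let $\tilde z$ be a nearest element of $F_g$ to $\hat z$. If $c\ge0$ and $\abs{\hat z-z}\le2^{-c}g/4$, then
\[
\abs{\tilde z-z}\le(1+2^{1-c})\dist(z,F_g).
\]
\end{lemma}

\begin{proof}
Let $q$ be a nearest element of $F_g$ to $z$. If $\abs{q-z}<g/4$, then $\abs{q-\hat z}<g/2$. Distinct elements of $F_g$ are at least $g$ apart, so $\tilde z=q$. Otherwise,
\[
\abs{\tilde z-z}\le\abs{q-z}+2\abs{\hat z-z}\le(1+2^{1-c})\abs{q-z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Conversion moves $x_l$ by at most $2^{e_x-\hat M}$, and both $\abs{x_l}$ and $\abs{\hat x_l}$ are at most $2^{e_x+1}$. The same holds for $y$. Therefore
\[
\abs{\hat z-z}\le4k\,2^{e_x+e_y-\hat M}\le2^{L+2+E_p-\hat M}\,W_p .
\]
The hypothesis of Lemma~\ref{l:snap} thus holds as soon as
\[
\hat M\ge E_p+L+4+c+\log_2(W_p/g).
\]
This is the width in part (a). With $c=0$, it is also the width in parts (c) and (d). These three parts now follow from Propositions~\ref{p:any}, \ref{p:avg}, and~\ref{p:med}.

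For part (b), an entry $x_l$ converts exactly unless $\abs{x_l}<2^{e_x+M-\hat M}$, and similarly for $y_l$. An index with an inexact entry therefore has
\[
\abs{w_l}<2^{e_x+e_y+1+M-\hat M}\le\eps W_1/8 .
\]
Zero is a grid point, so $\abs{\hat x_l-x_l}\le\abs{x_l}$ and $\abs{\hat y_l-y_l}\le\abs{y_l}$. Such an index thus errs by at most $3\abs{w_l}$, and $\abs{\hat z-z}\le3T$, with $T$ as in Proposition~\ref{p:max}. By that proposition and~\eqref{e:round},
\[
\abs{\fl(\hat z)-z}\le3(1+\eps)\bigl[(2+k\eps)\,\Emax+k\eps\abs z\bigr]+\eps\abs z\le7\,(\Emax+k\eps\abs z).\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Brower, Caday, and Gunnels~\cite{bcg}. From it we take the fixed-point model, the $p$-exponent span capacities, and the idea of measuring floating point by its worst and average orders. Schwarz et al.~\cite{schwarz} introduced ESC. They remark that the moving exponent can favor floating point under cancellation, which is the mechanism behind Theorem~\ref{t:lower}(d). Fasi, Mary, and Mikaitis~\cite{fmm} derived widths that guarantee the classical bound, and Abdelfattah et al.~\cite{abdelfattah} analyzed the error of integer slicing. These guarantees compare the emulation with an error bound or a modeled variance. We know of no earlier width that is guaranteed against the actual floating-point error.

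That equal bounds need not mean equal accuracy was observed experimentally for multiword arithmetic by Fasi et al.~\cite{multiword}. Demmel et al.~\cite{demmel} call the classical bound grade~A, and they reserve A++ for high relative accuracy on all entries. Criterion~2 lies between the two, since it asks for relative accuracy only where floating point attains it. Input~\eqref{e:intro} can be embedded in a GEMM as a test of this property.

The effect of ordering on summation error is classical~\cite{higham}. The deterministic bound of~\cite{jr} and the probabilistic bounds of~\cite{highammary,hallman} limit the error from above, whereas Section~\ref{sec:fp} limits it from below. Grid arguments like Lemma~\ref{l:grid} are standard in accurate summation~\cite{roo}. Rounding to a grid fixed by the largest summand is the basis of reproducible summation~\cite{nguyen}. Cutting a sequence at a first passage and reversing the piece, as in Lemma~\ref{l:tail}, is a device from the fluctuation theory of random walks~\cite[Chapter XII]{feller}.

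\section{Conclusion}\label{sec:conclusion}

In the sense of Criterion~2, a fixed-point dot product can match floating point on every input, provided that floating point is judged over many evaluations and not by a single one. Beyond the exponent span capacity and $O(\log k)$ bits, this takes one mantissa against the worst tree, two against the worst or average order, and three against the median order. For a library, Theorem~\ref{t:upper}(a) is the affordable option. It costs about $\log_2k$ extra bits and a different final rounding. Without that rounding, even this guarantee takes a second mantissa.

Our lower bounds come from constructed inputs with severe cancellation, and they say nothing about typical data. The values given for~\eqref{e:intro} follow from the published rules; we have not run them in cuBLAS. Two gaps remain. The logarithmic terms for the mean and the median are not matched by our lower bounds. Also, a finite width suffices against any error level met by more than half of the orders, and none suffices against a level met by a third of them. We do not know where between these fractions the transition occurs.

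\end{document}
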